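# Optimal Number of Qubits for Universal Approximation with Quantum Feature Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum feature map encodes an input in a quantum state, and a model is obtained by choosing an observable. Goto, Tran, and Nakajima proved that a tensor product of $O(d^{3/2}/\varepsilon)$ single-qubit rotations approximates every Lipschitz function of $d$ variables to error $\varepsilon$. We determine how many qubits are needed when the norm of the observable is also bounded. For products of Pauli rotations with continuous angles and $d\ge6$, the answer is $(d-2+o(1))\log_2(1/\varepsilon)$. This is fewer than the number of bits that specify the input to accuracy $\varepsilon$. We find the exact leading term for every dimension, Hölder smoothness, and norm bound. For unrestricted feature maps we find the qubit number up to an additive constant. For Lipschitz functions and a fixed norm bound, entanglement in the feature map lowers the leading term in exactly one dimension, $d=4$.

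---

Many quantum machine learning models first map a classical input to a quantum state and then measure a trained observable [1]. The encoding is fixed before the target function is known, so one family of states must serve a whole class of targets. The number of qubits is the basic cost of this family. The norm of the observable is a second cost, because it controls how often the measurement must be repeated.

Goto, Tran, and Nakajima [2] established the universal approximation property (UAP) of such models. In their *parallel scenario*, the feature map is a product of $N$ rotations whose angles are functions of the input. For Lipschitz targets on $[0,1]^d$, they obtained the error $O(d^{3/2}/N)$, with no bound on the observable. Other angles do better. In the Fourier description of quantum models [3], exponentially scaled rotations generate $3^N$ frequencies [4]. However, the highest frequencies have amplitude about $2^{-N}$, so this argument does not keep the observable bounded. A bounded observable is possible with about $d\log_2(1/\varepsilon)$ qubits, by storing the nearest grid point in the computational basis. A logarithmic count also results from compressing the states of Ref. [2] to the symmetric subspace [5].

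Lower bounds come from dimension counting [6] and from the fat-shattering dimension of quantum measurements [7]. A large related literature treats circuits in which the encoding is trained or interleaved with trained gates [8–13]. There the encoded state depends on the target, so the bounds do not apply to a fixed feature map. To our knowledge, the optimal qubit number for a fixed feature map with bounded observables was unknown, and no construction with a leading constant below $d$ was available.

In this Letter, we find this number in two scenarios. For the parallel scenario, we prove a new lower bound and match it to leading order with a product-state code. For the *general scenario*, which allows entangled feature states, our bounds agree up to an additive constant. We also show that the usual ways of building the observable cannot reach the optimum. Complete proofs are in the Supplementary Material.

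*Quantum feature framework.—* Let $\mathcal X=[0,1]^d$. A feature map assigns an $N$-qubit density matrix $\rho(x)$ to each $x\in\mathcal X$. We combine the weighted observables of Ref. [2] into one Hermitian operator $O=\sum_iw_iO_i$, so that the output function is

$$f(x)=\operatorname{Tr}[O\rho(x)].\tag{1}$$

If the operator norm satisfies $\|O\|\le B$, then $O(B^2/\varepsilon^2)$ measurements of this observable estimate $f(x)$ to accuracy $\varepsilon$.

*Universal approximation with bounded observables.—* Fix a smoothness $s>0$ and put $r=\lceil s\rceil-1$. Let $\operatorname{dist}(x,y)=\|x-y\|_2/\sqrt d$. The target class $\mathcal G$ consists of all $g\in C^r(\mathcal X)$ with

$$|\partial^ag|\le\tfrac12\quad(|a|\le r),\qquad |\partial^ag(x)-\partial^ag(y)|\le\operatorname{dist}(x,y)^{s-r}\quad(|a|=r).$$

The case $s=1$ is that of Ref. [2]: every function with Euclidean Lipschitz constant one is a constant plus $\sqrt d\,g$ for some $g\in\mathcal G$.

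We call a feature map *$(\varepsilon,B)$-universal* if for each $g\in\mathcal G$ there is an observable with $\|O\|\le B$ and $\|f-g\|_\infty\le\varepsilon$. In Results 1–3, $0<\varepsilon\le1/4$ and $B\ge1$. We write $\log$ for the base-two logarithm and set

$$t=d/s,\qquad\Lambda=\log(1/\varepsilon),\qquad\Lambda_1=t\Lambda,\qquad\Lambda_2=(t-2)\Lambda-2\log B.$$

Unless stated otherwise, $C$ and implied constants depend only on $d$ and $s$.

*Parallel scenario.—* Consider feature states

$$|\Psi(x)\rangle=V_1(x)|0\rangle\otimes\cdots\otimes V_N(x)|0\rangle\tag{2}$$

with continuous single-qubit gates $V_j$. We say the map has *type 2* if $V_j(x)=e^{-i\theta_j(x)Y}$, as in Ref. [2], and *type 3* if the gates are arbitrary. The type $q$ counts the available Bloch axes. Let $N_q(\varepsilon,B)$ be the least number of qubits of an $(\varepsilon,B)$-universal map of type $q$.

Let $h$ be the binary entropy, let $H_q(w)=h(w)+w\log q$, and define

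$$\Phi_q=\min_{\frac12\le w\le\frac q{q+1}}\ \max\left\{\frac{\Lambda_1}{H_q(w)},\ \frac{\Lambda_2}{h(w)}\right\}.\tag{3}$$

**Result 1 (Optimal UAP in the parallel scenario).** *For $q=2,3$,*

$$\Phi_q-C\ \le\ N_q(\varepsilon,B)\ \le\ \Phi_q+C\sqrt{\Lambda\log\Lambda}.$$

*The lower bound does not require continuity. For $q=3$, it holds for every feature map whose states are fully separable.*

The variable $w$ is the fraction of qubits on which a Pauli string in the observable acts nontrivially. There are about $2^{NH_q(w)}$ such strings, and they must resolve about $\varepsilon^{-t}$ independent values of the target. Increasing $w$ provides more strings. However, a product state has only a fraction of about $2^{-N(1-h(w))}$ of its squared Hilbert–Schmidt norm on them, which forces a larger observable. Equation (3) balances these two effects.

*General scenario.—* Let $N_*(\varepsilon,B)$ be the least number of qubits when $|\Psi(x)\rangle$ may be any continuous family of pure states.

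**Result 2 (Optimal UAP in the general scenario).** *We have*

$$\left|N_*(\varepsilon,B)-\max\{\Lambda_1/2,\ \Lambda_2\}\right|\le C.$$

*For $s=1$, one can take $C=C_0d$ with an absolute constant $C_0$. The lower bound also holds for mixed and discontinuous feature maps.*

This lower bound follows the arguments of Refs. [6,7]. The new part of Result 2 is the matching construction.

*Choice of observables.—* The observables in Ref. [2] all commute, and its explicit Bernstein approximator depends linearly on the target. Each of these properties costs qubits.

**Result 3 (Commuting observables and linear rules).** *Suppose that any $N$-qubit feature map is $(\varepsilon,B)$-universal with observables $O_g$, $g\in\mathcal G$.*

1. *If the $O_g$ commute with one another, then $N\ge t\Lambda-C$.*
2. *If $g\mapsto O_g$ is the restriction of a linear map, then $N\ge(t-1)\Lambda-\log B-C$.*

*Approximation rate.—* Fix $B=1$. Let $E_q(N)$ and $E_*(N)$ be the infimum of the worst-case error over $\mathcal G$ achievable with $N$ qubits in the respective scenarios. Put

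$$t_q^-=\frac{2(q+1)\log(q+1)}{q\log q},\qquad t_q^+=2+\frac4{\log q},$$

and define

$$\kappa_q=\begin{cases}t/\log(q+1),&t\le t_q^-,\\ 2/(w\log q),&t_q^-<t<t_q^+,\\ t-2,&t\ge t_q^+,\end{cases}\qquad\kappa_*=\max\{t/2,\ t-2\}.$$

In the middle case, $w\in(\frac12,\frac q{q+1})$ is the solution of $h(w)=(t/2-1)\,w\log q$.

**Result 4 (Optimal approximation rate).** *For $N\ge2$,*

$$E_q(N)=2^{-N/\kappa_q+O(\sqrt{N\log N})},\qquad E_*(N)=\Theta\big(2^{-N/\kappa_*}\big).$$

*For $s=1$, the constants in the second formula are independent of $d$.*

For Lipschitz targets, the number of qubits per bit of accuracy is as follows.

| $d$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| Basis encoding of a grid | 1 | 2 | 3 | 4 | 5 | $d$ |
| Pauli rotations, $\kappa_2$ | 0.631 | 1.262 | 1.893 | 2.524 | 3.162 | $d-2$ |
| Product states, $\kappa_3$ | 0.5 | 1 | 1.5 | 2.072 | 3 | $d-2$ |
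| All states, $\kappa_*$ | 0.5 | 1 | 1.5 | 2 | 3 | $d-2$ |

The last two rows differ only at $d=4$. By Result 3, commuting observables cannot improve on the first row. For $d\ge3$, no linear rule reaches any of the three optimal rows. In the normalization of Ref. [2], the best error over all feature maps is $\Theta(\sqrt d\,2^{-N/\max\{d/2,\,d-2\}})$, uniformly in $N$ and $d$.

*Conclusion.—* We have determined the leading qubit cost of universal approximation with a fixed feature map and bounded observables. As the framework of Ref. [2] permits, our angles are nonlinear functions of the input, and they do not depend on the target. Our codes come from probabilistic arguments, and we make no claim about the gate cost of the measurements or about efficient training. The true size of the second-order term in Result 1 remains open.

---

# Supplementary Material

For operators, $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Random signs are always independent and uniform.

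## I. Two lemmas used throughout

**Lemma S1.** *There are points $x_1,\dots,x_M\in\mathcal X$ with $\log M\ge\Lambda_1-C$, and functions $\phi_i$ with $\phi_i(x_j)=2\varepsilon\delta_{ij}$, such that $\sum_i\xi_i\phi_i\in\mathcal G$ for all $\xi\in[-1,1]^M$. For $s=1$, one can take $C=d\log17$. If $\rho$ is $(\varepsilon,B)$-universal and $\rho_i=\rho(x_i)$, then*

$$\varepsilon\sum_i|\mu_i|\le B\Big\|\sum_i\mu_i\rho_i\Big\|_1\qquad\text{for all }\mu\in\mathbb R^M.\tag{S1}$$

*Proof.—* For $s=1$, take a maximal $4\varepsilon$-separated set for $\operatorname{dist}$, and let $\phi_i(x)=\max\{0,2\varepsilon-\operatorname{dist}(x,x_i)\}$. These functions are positive on disjoint balls, so the stated combinations lie in $\mathcal G$. The Euclidean balls of radius $4\varepsilon\sqrt d$ about the $x_i$ cover $\mathcal X$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so $M\ge(17\varepsilon)^{-d}$.

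For general $s$, fix a smooth function $0\le\phi\le1$ supported in $(-\frac12,\frac12)^d$ with $\phi(0)=1$. Take the points of $\delta\mathbb Z^d\cap\mathcal X$ and $\phi_i(x)=2\varepsilon\phi((x-x_i)/\delta)$. The derivative and Hölder bounds hold for $\delta=C\varepsilon^{1/s}$ with $C$ large, and $M\ge\delta^{-d}$.

Given $\mu$, choose signs with $\xi_i\mu_i=|\mu_i|$. The observable for the target $\sum_i\xi_i\phi_i$ satisfies $\xi_i\operatorname{Tr}[O\rho_i]\ge\varepsilon$ for all $i$. Multiplying by $|\mu_i|$ and summing gives Eq. (S1). ∎

Call a finite family of states $(\tau_i)$ *$K$-interpolating* if, for all values $y_i\in[-1,1]$, some observable with $\|O\|\le K$ has $\operatorname{Tr}[O\tau_i]=y_i$ for all $i$. The next lemma extracts such a family from an average-case statement. This use of the Sauer–Shelah lemma [14] is familiar from Banach space theory [15].

**Lemma S2.** *Let $\tau_1,\dots,\tau_M$ be states. Suppose that for more than half of the sign vectors $\xi$, there is an observable with $\|O\|\le K$ and $\xi_i\operatorname{Tr}[O\tau_i]\ge1$ for all $i$. Then some subfamily of at least $M/2$ states is $K$-interpolating.*

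*Proof.—* The Sauer–Shelah lemma states that a set of more than $\sum_{j<m}\binom Mj$ sign vectors shows every sign pattern on some $m$ coordinates. For $m=\lceil M/2\rceil$, this sum is at most $2^{M-1}$. Let $S$ be the resulting set of coordinates. The compact convex set $\{(\operatorname{Tr}[O\tau_i])_{i\in S}:\|O\|\le K\}$ has support function at least $\sum_i|\mu_i|$ in every direction $\mu$. It therefore contains $[-1,1]^S$. ∎

## II. Proof of Result 1

### A. Lower bound

Let $\boldsymbol\sigma_j$ be the vector of Pauli matrices on qubit $j$. A product state with Bloch vectors $\mathbf v_j$ has the expansion

$$\rho=2^{-N}\sum_{S\subseteq\{1,\dots,N\}}\ \prod_{j\in S}\mathbf v_j\cdot\boldsymbol\sigma_j .$$

The terms are orthogonal, and each has squared Hilbert–Schmidt norm at most $2^{-N}$. For real $k$, put

$$F(k)=\sum_{j<k}\binom Njq^j,\qquad R(k)=\sum_{j\ge k}\binom Nj.$$

Split $\rho=\rho^{<k}+\rho^{\ge k}$ according to the weight $|S|$. For a map of type $q$, all the operators $\rho(x)^{<k}$ lie in one real space of dimension $F(k)$, and $\|\rho(x)^{\ge k}\|_2^2\le2^{-N}R(k)$. By convexity, both facts hold with $q=3$ for fully separable states.

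Take the states $\rho_i$ of Lemma S1, and suppose that $F(k)\le M/2$. Let $P$ be the orthogonal projection of $\mathbb R^M$ onto $\{\mu:\sum_i\mu_i\rho_i^{<k}=0\}$. Then $\operatorname{Tr}P\ge M/2$. For random signs $\xi$ and $\mu=P\xi$,

$$\mathbb E\sum_i|\mu_i|\ge\mathbb E\,\xi^{\mathsf T}P\xi\ge M/2.$$

Let $G$ be the Gram matrix of the operators $\rho_i^{\ge k}$. Since the low-weight parts cancel,

$$\mathbb E\Big\|\sum_i\mu_i\rho_i\Big\|_2^2=\operatorname{Tr}[PGP]\le\operatorname{Tr}G\le M2^{-N}R(k).$$

Equation (S1) and the inequality $\|A\|_1\le2^{N/2}\|A\|_2$ give $\varepsilon M/2\le B\sqrt{MR(k)}$. We have shown that, for every $k$,

$$F(k)\ge2^{\Lambda_1-C}\quad\text{or}\quad R(k)\ge2^{\Lambda_2-C}.\tag{S2}$$

The choices $k=0$ and $k=N+1$ give

$$N\ge\Lambda_2-C,\qquad N\ge\Lambda_1/\log(q+1)-C.\tag{S3}$$

For $\frac12\le w\le\frac q{q+1}$, the standard binomial estimates $F(wN)\le2^{NH_q(w)}$ and $R(wN)\le2^{Nh(w)}$ give

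$$N\ge\min\{\Lambda_1/H_q(w),\ \Lambda_2/h(w)\}-C.\tag{S4}$$

If the two terms in Eq. (S4) agree at some $w$, then $N\ge\Phi_q-C$. Otherwise one term is larger on the whole interval. If it is the first, evaluation at $w=q/(q+1)$ gives $\Phi_q\le\Lambda_1/\log(q+1)$. If it is the second, evaluation at $w=1/2$ gives $\Phi_q\le\Lambda_2$. In both cases Eq. (S3) completes the proof. ∎

### B. A product-state code

For the upper bound, we store the digits of the input in nonorthogonal product states. We first construct a code for one digit.

**Lemma S3.** *Let $1\le k\le n$ and $b\ge2$. There are $n$-qubit pure product states $\tau_0,\dots,\tau_{b-1}$ of type $q$ and Hermitian operators $Q_0,\dots,Q_{b-1}$ such that, for every $i$,*

$$\operatorname{Tr}[Q_i\tau_i]=1,\qquad\sum_{j\ne i}\operatorname{Tr}[Q_j\tau_i]^2\le\eta:=\frac{16b}{q^k\binom nk},$$

*and*

$$\Big\|\sum_iQ_i^2\Big\|\le W:=\frac{4b}{\binom nk}+n+2.$$

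*Proof.—* Draw Bloch vectors $\mathbf v_1,\dots,\mathbf v_n$ independently and uniformly, from the unit circle in the $XZ$ plane if $q=2$ and from the unit sphere if $q=3$. Let $\tau$ be the corresponding product state, and let

$$Q=\binom nk^{-1}\sum_{|S|=k}\ \prod_{j\in S}\mathbf v_j\cdot\boldsymbol\sigma_j.$$

Then $\operatorname{Tr}[Q\tau]=1$ and $\|Q\|\le1$. For an independent copy $Q'$, the trace $\operatorname{Tr}[Q'\tau]$ is the average of $\prod_{j\in S}\mathbf v_j\cdot\mathbf v_j'$ over $|S|=k$. When we square either sum, the terms with two different sets have mean zero. Since $\mathbb E(\mathbf v_j\cdot\mathbf v'_j)^2=1/q$, we obtain

$$\mathbb E\operatorname{Tr}[Q'\tau]^2=q^{-k}\binom nk^{-1},\qquad\mathbb E\,Q^2=\binom nk^{-1}I.$$

Draw $2b$ independent pairs $(\tau_i,Q_i)$. By Markov's inequality, with probability at least $3/4$ the average over $i$ of $\sum_{j\ne i}\operatorname{Tr}[Q_j\tau_i]^2$ is at most $\eta/2$. In that event, at least $b$ of these sums are at most $\eta$.

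For the norm bound we use the method of Ahlswede and Winter [16]. From $0\le Q^2\le I$ we get $\mathbb Ee^{Q^2}\le I+2\mathbb EQ^2\le e^{2/\binom nk}I$. Repeated use of the Golden–Thompson inequality $\operatorname{Tr}e^{A+A'}\le\operatorname{Tr}[e^Ae^{A'}]$ yields

$$\mathbb E\operatorname{Tr}\exp\Big(\sum_iQ_i^2\Big)\le2^ne^{4b/\binom nk}.$$

Hence $\|\sum_iQ_i^2\|>W$ has probability at most $2^ne^{-n-2}<1/4$. Fix an outcome for which both bounds hold, and keep $b$ pairs whose sums are at most $\eta$. ∎

For a word $u\in\{0,\dots,b-1\}^m$, write $\tau_u=\tau_{u_1}\otimes\cdots\otimes\tau_{u_m}$, and define $Q_u$ likewise. For the empty word, both are the scalar $1$.

**Lemma S4.** *Suppose that $(1+\eta)^m-1\le1/(8\ln(8b^m))$. Then the words of length $m$ can be colored with at most $m\log b+1$ colors so that the states $\tau_u$ of each color form a $K_m$-interpolating family, where*

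$$K_m=3\sqrt{(nm+4)W^m}.$$

*Proof.—* The case $m=0$ is trivial. Let $\mathcal S$ be any nonempty set of words, and let $A=\sum_{u\in\mathcal S}\xi_uQ_u$ with random signs. For $u\in\mathcal S$,

$$\xi_u\operatorname{Tr}[A\tau_u]=1+\sum_{u'\in\mathcal S\setminus\{u\}}\xi_u\xi_{u'}\operatorname{Tr}[Q_{u'}\tau_u].$$

The traces factorize over the letters, so the squared coefficients in the last sum add up to at most $(1+\eta)^m-1$. By Hoeffding's inequality, the left side is below $1/2$ with probability at most $1/(8b^m)$.

Next, $\sum_{u\in\mathcal S}Q_u^2\le(\sum_iQ_i^2)^{\otimes m}\le W^mI$. The matrix Rademacher inequality [17] states that Hermitian $D\times D$ matrices with $\|\sum_iA_i^2\|\le v$ satisfy

$$\Pr\Big(\Big\|\sum_i\xi_iA_i\Big\|\ge\lambda\Big)\le2De^{-\lambda^2/(2v)}.$$

With $D=2^{nm}$, this gives $\Pr(\|A\|\ge K_m/2)\le1/8$.

Thus $O=2A$ meets the conditions of Lemma S2, with $K=K_m$, for at least $3/4$ of the sign vectors. At least half of $\mathcal S$ therefore forms a $K_m$-interpolating family. Start with all words, give such a half a new color, and repeat on the remainder. ∎

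### C. The feature map

We may assume that $\Lambda$ exceeds a threshold depending only on $d$ and $s$. Smaller $\Lambda$ are covered by the construction at the threshold with $B=1$.

*Parameters.* Let $w$ attain the minimum in Eq. (3), and set

$$L=\Big\lceil\sqrt{\Lambda/\log\Lambda}\Big\rceil,\quad b=2^{\lceil\Lambda/(sL)\rceil+1},\quad n=\Big\lceil\frac{\Phi_q}{dL}+10\log\Lambda\Big\rceil,\quad k=\lceil wn\rceil.$$

Since $0<\Phi_q\le\Lambda_1$, we have $nL=O(\Lambda)$. For large $\Lambda$, $\log\binom nk\ge nh(w)-2\log\Lambda$. We also have $\Phi_qH_q(w)\ge\Lambda_1$, $\Phi_qh(w)\ge\Lambda_2$, $H_q(w)\ge1.5$, and $h(w)\ge0.8$. Consequently,

$$q^k\binom nk\ge2^{\Lambda_1/(dL)}\Lambda^{13},\qquad\binom nk\ge2^{\Lambda_2/(dL)}\Lambda^6.$$

Now $b\le4\cdot2^{\Lambda_1/(dL)}$, and $n+2\le\varepsilon^{-2/(dL)}\Lambda^{-6}$ for large $\Lambda$. The code of Lemma S3 therefore has $\eta\le64\Lambda^{-13}$ and $W\le17(B/\varepsilon)^{2/(dL)}\Lambda^{-6}$. As $b^{-s}\le\varepsilon^{1/L}$, it follows that

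$$W^{d/2}b^{-s}\le B^{1/L}\Lambda^{-2}.\tag{S5}$$

For every $m\le dL$ we have $m\log b=O(\Lambda)$. Hence Lemma S4 applies, with $O(\Lambda)$ colors and $K_m\le C\sqrt\Lambda\,W^{m/2}$. Fix these colorings.

*Grid.* Let $\Delta=b^{-L}$ and $\Gamma=\{0,\Delta,\dots,1-\Delta\}^d$. Each coordinate of $z\in\Gamma$ has $L$ digits in base $b$. Let $z^{(\ell)}$ be the point obtained by keeping the first $\ell$ digits of each coordinate. For $x\in\mathcal X$, put $\bar x_p=\min\{x_p,1-\Delta\}$ for $p=1,\dots,d$, and

$$\delta_z(x)=\|\bar x-z\|_\infty/\Delta,\qquad U_z=\{x\in\mathcal X:\delta_z(x)<1\}.$$

Every $x$ has $\delta_z(x)\le1/2$ for some $z$. If $x\in U_z$, then $\|x-z\|_\infty\le\Delta$, and so

$$y_\ell:=b^\ell(x-z^{(\ell)})\in[-1,1]^d\qquad(1\le\ell\le L).$$

*Data register.* We use one block of $n$ qubits for each coordinate $p$ and each digit position $\ell=2,\dots,L$. The block depends only on $\bar x_p$. When $\bar x_p$ is a grid value whose $\ell$th digit is $i$, the block is in the state $\tau_i$. Between consecutive grid values, it stays constant if their $\ell$th digits agree. Otherwise it follows a continuous path of product states of type $q$.

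Define the *tail* of a digit string as its maximal final run of equal digits, together with the preceding digit if there is one. There are at most $Lb^2$ possible tails. Moving to an adjacent grid value changes only digits in the tail. Hence, for $x\in U_z$, every block at a position outside the tails of $z$ holds exactly the codeword of the corresponding digit of $z$.

For $2\le\ell\le L$, let $u_\ell(z)$ be the word formed, in a fixed order, by the digits of $z$ at positions $2,\dots,\ell$ that lie outside the tails. Its length is at most $d(\ell-1)$. The *label* of $z$ consists of the first digit of each coordinate, the tail of each coordinate, and the colors of $u_2(z),\dots,u_L(z)$. A label can be written with $O(\log b+L\log\Lambda)$ bits.

*Control registers.* Divide $\Gamma$ into $2^d$ classes by the parities of the coordinates of $z/\Delta$. Within a class, the sets $U_z$ are disjoint. Each class receives a register with three parts:

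- A flag qubit. It is $|1\rangle$ when $\delta_z(x)\le1/2$ for some $z$ in the class, and $|0\rangle$ when $\delta_z(x)\ge3/4$ for all $z$ in the class.
- Label qubits. They hold the label of $z$ in the computational basis when $\delta_z(x)\le3/4$.
- For each $p\le d$ and $\ell\le L$, a group of $r$ analog qubits. Each has $\langle Z\rangle=(y_\ell)_p$ when $\delta_z(x)\le3/4$. This part is absent for $s\le1$.

These states are produced by $Y$ rotations with continuous angles. On $U_z$, multiply the required angle ($0$, $\pi/2$, or $\frac12\arccos(y_\ell)_p$) by a continuous cutoff in $\delta_z(x)$. The cutoff falls from one to zero on $[\frac12,\frac34]$ for the flag and on $[\frac34,1]$ for the other qubits. Outside the sets $U_z$ of the class, use the angle zero.

The whole feature map is continuous, has type $q$, and is independent of the target. Its number of qubits is

$$d(L-1)n+O(\log b+L\log\Lambda)\le\Phi_q+C\sqrt{\Lambda\log\Lambda}.$$

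### D. The observable

Let $g\in\mathcal G$, and let $T_z$ be its Taylor polynomial of degree $r$ at $z$. Taylor's theorem gives

$$|\partial^a(g-T_z)(x)|\le C\|x-z\|_\infty^{s-|a|}\qquad(|a|\le r).\tag{S6}$$

For $z\in\Gamma$, write $T_z=T_{z^{(1)}}+\sum_{\ell=2}^L(T_{z^{(\ell)}}-T_{z^{(\ell-1)}})$, and expand the $\ell$th term about $z^{(\ell)}$. This gives

$$T_z(x)=\sum_{\ell=1}^L\sum_{|a|\le r}c_{\ell,a}(z^{(\ell)})\,y_\ell^a.\tag{S7}$$

Here $c_{1,a}=b^{-|a|}\partial^ag(z^{(1)})/a!$, and $c_{\ell,a}=b^{-\ell|a|}\partial^a(g-T_{z^{(\ell-1)}})(z^{(\ell)})/a!$ for $\ell\ge2$. By the definition of $\mathcal G$ and Eq. (S6),

$$\sum_a|c_{1,a}|\le\tfrac12e^{d/b},\qquad|c_{\ell,a}|\le Cb^{-s(\ell-1)}\quad(\ell\ge2).\tag{S8}$$

Fix a label $\alpha$ and a level $\ell\ge2$, and consider the points $z$ with label $\alpha$. Their words $u_\ell(z)$ occupy the same blocks and have the same color. Moreover, $\alpha$ and $u_\ell(z)$ together determine $z^{(\ell)}$. By Lemma S4, there is an observable $O_{\alpha,\ell,a}$ on these blocks such that, for all these $z$,

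$$\operatorname{Tr}[O_{\alpha,\ell,a}\tau_{u_\ell(z)}]=c_{\ell,a}(z^{(\ell)}),\qquad\|O_{\alpha,\ell,a}\|\le C\sqrt\Lambda\,(W^{d/2}b^{-s})^{\ell-1}.$$

For $\ell=1$, the label determines $z^{(1)}$, and we take $O_{\alpha,1,a}=c_{1,a}(z^{(1)})I$.

In a given control register, let $Z_{\ell,a}$ be the product, over $p$, of $Z$ on $a_p$ of the analog qubits in group $(p,\ell)$. Define

$$O_\alpha=\sum_{\ell,a}O_{\alpha,\ell,a}\otimes Z_{\ell,a}.$$

If $z$ belongs to the class of this register, has label $\alpha$, and satisfies $\delta_z(x)\le3/4$, then $O_\alpha$ has expectation $T_z(x)$ by Eq. (S7). By Eqs. (S5) and (S8), for large $\Lambda$,

$$\|O_\alpha\|\le\tfrac12e^{d/b}+C\sqrt\Lambda\,LB\Lambda^{-2}\le B.$$

Finally, order the control registers. Let $O$ be block diagonal in the computational basis of all flag and label qubits. On each basis string, it acts as $O_\alpha$ for the first register whose flag is $1$, where $\alpha$ is the label in that register. It acts as zero if there is no such flag or the label is invalid. Then $\|O\|\le B$.

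For every $x$, some flag is $1$ with certainty. A flag can be $1$ only if $\delta_z(x)<3/4$ for a point $z$ of its class, and that register then holds the label of $z$. Since the state is a product, $f(x)$ is a convex combination of values $T_z(x)$ with $x\in U_z$. By Eq. (S6),

$$|f(x)-g(x)|\le C\Delta^s\le C2^{-sL}\varepsilon\le\varepsilon.$$

This completes the proof of Result 1. ∎

## III. Proof of Result 2

*Lower bound.* By Eq. (S1), the states $\rho_i$ are linearly independent, so $M\le4^N$. For random signs, $\mathbb E\|\sum_i\xi_i\rho_i\|_2^2\le M$, so Eq. (S1) also gives $\varepsilon M\le B\sqrt{2^NM}$. Hence $N\ge\max\{\Lambda_1/2,\Lambda_2\}-C$, with the constant of Lemma S1.

For the upper bound, we need interpolating families of optimal dimension.

**Lemma S5.** *For all $M,K\ge1$, there is a $K$-interpolating family of $M$ pure states in dimension at most $C(\sqrt M+M/K^2)$, where $C$ is absolute.*

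*Proof.—* If $K<8$, use $M$ orthogonal states. Otherwise let $m=\min\{\lfloor K^2/64\rfloor,\lceil\sqrt{2M}\rceil\}$. Take an orthonormal basis $|1\rangle,\dots,|m\rangle,|1'\rangle,\dots,|m'\rangle$ and the $m^2$ states $(|i\rangle+|j'\rangle)/\sqrt2$. The observable

$$\sum_{i,j}\xi_{ij}\big(|i\rangle\langle j'|+|j'\rangle\langle i|\big)$$

has expectation $\xi_{ij}$ in state $(i,j)$. Its norm is the operator norm of the sign matrix $\xi$.

This norm is at most $2\max u^{\mathsf T}\xi v$, where $u$ and $v$ range over a $\frac14$-net of the real unit sphere with at most $9^m$ points. By Hoeffding's inequality, it exceeds $8\sqrt m$ with probability at most $81^me^{-8m}<1/2$. Since $8\sqrt m\le K$, Lemma S2 gives a $K$-interpolating family of at least $m^2/2$ states in dimension $2m$. Take the direct sum of $\lceil2M/m^2\rceil$ copies. Its dimension is at most $4M/m+2m$, which gives the claim. ∎

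*Decomposition of the target.* Let $\beta_{j,i}$ be the tensor-product B-splines of degree $r+1$ in each variable, with knots $2^{-j}\mathbb Z$, that do not vanish identically on $\mathcal X$. For each $j$, they are continuous, nonnegative, and sum to one. Their indices modulo $r+2$ divide them into $(r+2)^d$ classes. Each class has at most $2^{jd}$ members, and at most one member is nonzero at any point.

We use three standard facts about these spline spaces [18]. They are nested. Each $g\in\mathcal G$ has a level-$j$ approximant $g_j$ with uniform error at most $C2^{-sj}$. The coefficients of any spline are at most $C$ times its supremum norm on $\mathcal X$.

The spline whose coefficients are values of $g$ at points of $\mathcal X$ in the respective supports is within $C2^{-j\min\{s,1\}}$ of $g$. By the third fact, the coefficients of $g_j$ are therefore at most $2/3$ in modulus for all large $j$. Telescoping gives constants $j_0$ and $C_1\ge1$ such that, for all $J\ge j_0$,

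$$g_J=\sum_{j=j_0}^J\sum_ic_{j,i}\beta_{j,i},\qquad\|g-g_J\|_\infty\le C_12^{-sJ},$$

$$|c_{j_0,i}|\le\tfrac23,\qquad|c_{j,i}|\le C_12^{-sj}\quad(j>j_0),\qquad\sum_{j>j_0}C_12^{-sj}\le\tfrac16 .$$

For $s=1$, the constants are absolute. Indeed, the multilinear interpolant $g_j$ has error at most $2^{-j}$, and the coefficients of $g_j-g_{j-1}$ are the nodal values of $g-g_{j-1}$. Thus $C_1=2$ and $j_0=4$ suffice.

*Feature map and observable.* Take $J=\max\{j_0,\lceil(\Lambda+\log C_1)/s\rceil\}$. For $j_0<j\le J$, put

$$\omega_j=C_12^{-sj}+\tfrac1{80}2^{-(J-j)/8},\qquad K_j=B\omega_j2^{sj}/C_1\ge1.$$

These weights sum to at most $1/3$. Let $\omega_{j_0}\ge2/3$ be the remaining weight, and let $K_{j_0}=1$.

For each level $j$ and each class, take a separate Hilbert space with a $K_j$-interpolating family $|\psi_{j,i}\rangle$ indexed by the class. In the direct sum of these spaces, define

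$$|\Psi(x)\rangle=\sum_{j=j_0}^J\sum_i\sqrt{\omega_j\beta_{j,i}(x)}\,|\psi_{j,i}\rangle.$$

At most one term is nonzero in each summand space, so this is a continuous unit vector. On each summand, choose an observable with expectation $c_{j,i}/\omega_j$ in $|\psi_{j,i}\rangle$. By the choice of $K_j$, its norm can be taken to be at most $B$. The direct sum of these observables has norm at most $B$ and output $g_J$, which is within $\varepsilon$ of $g$.

*Dimension.* By Lemma S5, the total dimension is at most

$$C(r+2)^d\Big[2^{j_0d}+\sum_{j=j_0+1}^J\Big(2^{jd/2}+B^{-2}2^{j(d-2s)}2^{(J-j)/4}\Big)\Big].$$

If $d\le4s$, then $d-2s\le d/2$, and the sum is at most $C2^{Jd/2}$. If $d>4s$, then $d-2s>1/2$, and the sum is at most $C(2^{Jd/2}+B^{-2}2^{J(d-2s)})$. Since $J=\Lambda/s+O(1)$, the space embeds in $\max\{\Lambda_1/2,\Lambda_2\}+C$ qubits. For $s=1$, the constants in the displayed estimate are absolute, so the additive term is at most $C_0d$. ∎

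## IV. Proof of Result 3

We use the notation of Lemma S1. The vectors $(\operatorname{Tr}[O_g\rho_i])_i$ show every strict sign pattern, so they span $\mathbb R^M$. Commuting observables span a real space of dimension at most $2^N$. Hence $M\le2^N$, which proves the first statement.

For the second, let $A_i=O_{\phi_i}$. Then $\|A_i\|_2\ge\operatorname{Tr}[A_i\rho_i]\ge\varepsilon$. By linearity, $\|\sum_i\xi_iA_i\|\le B$ for all signs. Therefore, for all vectors $u$ and $v$,

$$\sum_i|\operatorname{Re}\langle u|A_i|v\rangle|\le B\|u\|\,\|v\|.$$

Let $u$ and $v$ be independent standard complex Gaussian vectors. The right side has mean at most $B2^N$. The variable $\zeta_i=\operatorname{Re}\langle u|A_i|v\rangle$ satisfies $\mathbb E\zeta_i^2=\frac12\|A_i\|_2^2$ and $\mathbb E\zeta_i^4=\frac34\mathbb E\|A_iv\|^4\le\frac32\|A_i\|_2^4$. Hölder's inequality gives

$$\mathbb E|\zeta_i|\ge\frac{(\mathbb E\zeta_i^2)^{3/2}}{(\mathbb E\zeta_i^4)^{1/2}}\ge\frac{\varepsilon}{\sqrt{12}}.$$

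Thus $\varepsilon M\le\sqrt{12}\,B2^N$, which proves the second statement. ∎

## V. Proof of Result 4

For $B=1$, the ratio $\Phi_q/\Lambda$ is the minimum of $\max\{t/H_q(w),(t-2)/h(w)\}$ over $[\frac12,\frac q{q+1}]$. On this interval, $H_q$ increases to $\log(q+1)$ and $h$ decreases from $1$. The first term is at least the second exactly when

$$t\le2+\frac{2h(w)}{w\log q}.$$

The right side decreases strictly from $t_q^+$ to $t_q^-$. The minimum is therefore attained at the right endpoint if $t\le t_q^-$, at the left endpoint if $t\ge t_q^+$, and otherwise at the unique crossing. At the crossing, both terms equal $2/(w\log q)$. Hence $\Phi_q=\kappa_q\Lambda$.

Idle qubits may be added freely, and $O=0$ always has error at most $1/2$. Solving the inequalities of Results 1 and 2 for $\Lambda$ thus gives both rates. For $s=1$, the additive term $C_0d$ changes $\Lambda$ by at most $C_0d/\kappa_*\le2C_0$, so the constants for $E_*(N)$ are absolute.

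Finally, $\kappa_3=\kappa_*$ outside the interval $(t_3^-,t_3^+)\approx(3.365,4.524)$. Inside it, the crossing has $H_3(w)<2$ and $h(w)<1$, so $\kappa_3>\kappa_*$. The only integer in this interval is $4$. ∎
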